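# Demand Response From One Noisy Meter: Decoupling and a Learning Threshold for Slowly Varying Loads

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Index policies for demand response assume that every dispatched load reports its state. If only the total response is measured, the beliefs about different loads become dependent, and the restless bandit decomposition no longer applies. We study this problem for $n$ two-state loads, of which at most a fixed fraction may be dispatched. The meter has Gaussian noise of variance $\sigma^2\ge1$, the discount horizon is $\tau$ stages, and each load changes state $O(1)$ times per horizon.**

**When $n\ll\sigma^2\asymp\tau\le e^{o(n)}$, we find the exact limit of the optimal value over all adaptive policies. The problem decouples: a load dispatched a fraction $a$ of the time is effectively seen through its own Gaussian channel, with signal-to-noise ratio proportional to $a(1-a)$. Randomized policies that store one belief per load approach this limit.**

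**For every $\sigma\ge1$, we also show that the meter is asymptotically worthless if $(\tau/n)\log(1+n/\sigma^2)\to0$, and as good as observing every state if this quantity diverges.**

## I. INTRODUCTION

A load manager who calls on thousands of devices often sees only the change in power at one feeder meter. From this signal it must both find out which devices respond and decide which to call next. How much can it achieve, and how should it dispatch?

Taylor and Mathieu [1] modeled demand response as a restless bandit [2] and derived explicit indices, extending work such as [3] to transitions that depend on the action. They assumed that dispatch reveals a load's state. In their Section IV-B they noted that a noisy aggregate measurement is more realistic and that it couples the beliefs. They suggested feeding filtered estimates to the index policy, and [4] develops this as a heuristic. Asymptotic optimality results for restless bandits, such as [5], [6], likewise need separate observations of the arms.

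Aggregate measurements have been used to estimate population statistics [7] and to obtain regret bounds [8], [9]. Exact Bayesian limits are known for high-dimensional linear bandits with a few random candidate actions per round, where the policy cannot change the leading-order uncertainty [10]. Here the manager designs every measurement. The closest antecedent of our main result is the decoupling of random linear measurements into scalar Gaussian channels [11], [12], which concerns static signals and nonadaptive designs. Adaptive designs obey order-of-magnitude bounds [13]. For static signals, the sample size $n/\log n$ goes back to coin weighing [14], and noisy versions are studied in [15].

We treat the coupled control problem directly. Under the model of Section II, our contributions are:

- an upper bound on all adaptive policies by a one-load diffusion control problem, when $n,\tau\to\infty$ and $\tau/\sigma^2$ has a positive finite limit (Theorem 1);
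- dither policies that approach this bound if also $n/\sigma^2\to0$ and $\log\tau=o(n)$ (Theorem 2);
- the scale at which one meter passes from worthless to as good as full observation (Theorem 3); and
- a proof that, when $n$ and $\tau$ are $O(\sigma^2)$, policies that switch each load $o(n)$ times per horizon gain asymptotically nothing from the meter (Theorem 4).

The main difficulty is the upper bound. Revealing all other loads to the manager gives a signal-to-noise ratio proportional to $a$, which is too large. We instead keep a random group hidden and choose its size from the spectrum of the policy's own dispatch matrix. The argument borrows random revelation from [16], sequential ridge regression from [17], and the pigeonhole choice of scale used in regularity lemmas.

Section II gives the model. Section III proves decoupling, and Section IV proves the threshold and the switching bound. Section V discusses consequences for index policies, and Section VI lists open cases.

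## II. LOAD MODELING

Load $i$ has capacity $c_i$ and state $x_i(t)\in\{0,1\}$, where $1$ means available. The manager chooses $u(t)\in\{0,1\}^n$ subject to $\sum_iu_i(t)\le m=\lfloor\bar mn\rfloor$, with $\bar m\in(0,1)$ fixed. It then reads

$$z(t)=\sum_ic_iu_i(t)x_i(t)+\nu(t),$$

where the $\nu(t)$ are independent $N(0,\sigma^2)$ and $\sigma\ge1$.

Write the discount factor as $\alpha=1-1/\tau$. Given the actions, the loads move independently. Under action $u$, load $i$ moves from $0$ to $1$ with probability $\lambda_i(u)/\tau$, and from $1$ to $0$ with probability $\mu_i(u)/\tau$. The initial states are independent with means $y_i^0$.

The *types* $\vartheta_i=(c_i,y_i^0,\lambda_i,\mu_i)$ are known to the manager. They are drawn independently from a fixed law under which $0<c_0\le c\le1$ and $0\le\lambda,\mu\le L$. We assume $\tau\ge L\ge1$. The parameters $\tau$ and $\sigma$ may depend on $n$.

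Let $\mathcal F_t$ be generated by the types, a random seed and the readings before $t$. A policy makes $u(t)$ measurable with respect to $\mathcal F_t$. Its value per load is

$$J=\frac1{n\tau}\,\mathbb E\sum_{t\ge0}\alpha^t\sum_ic_iu_i(t)x_i(t).$$

Let $J^*$ be the supremum. Define $J^{\rm blind}$ likewise for a manager with no readings, and $J^{\rm full}$ for one who sees all states before each decision. Then $J^{\rm blind}\le J^*\le J^{\rm full}$.

*Remark 1 (Relation to [1]):* The transition probabilities of [1] are $\rho=\lambda(0)/\tau$, $\psi=\lambda(1)/\tau$, $\beta=1-\mu(0)/\tau$ and $\gamma=1-\mu(1)/\tau$. We do not impose the ordering assumptions of [1], and we treat the budget as an inequality. Holding $L$ fixed as $\tau$ grows is what makes the loads slowly varying.

We will use the following standard estimate, in which $D$ is relative entropy and expectations are under $P$.

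*Lemma 1:* Let $P,Q$ be laws, $\mathcal G$ a $\sigma$-field, and $G$ a $\mathcal G$-measurable set of loads. Let $(\mathbf x_i)_{i\in G}$ be finite-valued variables. Suppose that their conditional $Q$-law given $\mathcal G$ is at most $e^\Omega\prod_{i\in G}R_i$, where $\Omega$ and the laws $R_i$ are $\mathcal G$-measurable. Then

$$\mathbb E\sum_{i\in G}\|P(\mathbf x_i\in\cdot\mid\mathcal G)-R_i\|_{\rm TV}\le\sqrt{\tfrac12\,\mathbb E|G|\,\big(D(P\|Q)+\mathbb E\Omega\big)}.$$

*Proof:* By the chain rule, the expected divergence of the conditional $P$-law from $\prod R_i$ is at most $D(P\|Q)+\mathbb E\Omega$. Divergence from a product law dominates the sum of the marginal divergences. Apply the Pinsker and Cauchy–Schwarz inequalities. ■

## III. DITHER POLICY

### A. Decoupled problem

Extend $\lambda$ and $\mu$ affinely to $a\in[0,1]$, and set $f(y,a)=(1-y)\lambda(a)-y\mu(a)$.

*Definition 1:* A *duty control* consists of a filtered probability space, a random type $\vartheta$ with the given law and known at time zero, a Brownian motion $W$, and progressively measurable processes $a,d$ satisfying

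$$0\le a\le1,\qquad 0\le d\le a(1-a),\qquad \mathbb Ea(s)\le\bar m\ \text{ for a.e. }s.$$

Its belief $y(s)\in[0,1]$ solves

$$\mathrm dy=f(y,a)\,\mathrm ds+c\sqrt{\kappa d}\;y(1-y)\,\mathrm dW,\qquad y(0)=y^0.\tag{1}$$

Let $V(\kappa)$ be the supremum of $\mathbb E\int_0^\infty e^{-s}c\,a\,y\,\mathrm ds$ over duty controls.

Equation (1) is the Wonham filter [18] for one load observed with signal-to-noise rate $\kappa c^2d$. Allowing $d<a(1-a)$ lets the manager discard information. We write

$$\mathcal B(y,\ell)=\frac{ye^\ell}{1-y+ye^\ell}$$

for the Bayes update by a log-likelihood ratio $\ell$.

### B. Upper bound

In this subsection $n,\tau\to\infty$ and $\tau/\sigma^2\to\kappa\in(0,\infty)$. An arbitrary policy is given for each $n$.

Fix $T\ge1$ and $h\in(0,1)$, and put $B=\lfloor h\tau\rfloor$ and $K=\lceil T/h\rceil$. For $k<K$, block $k$ consists of the stages $kB\le t<(k+1)B$. Constants $C$ depend only on $T,L,\kappa$, and estimates hold for all sufficiently large $n$, uniformly over policies. In particular $B/\sigma^2\le2\kappa h$.

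Divide $z$ and $\nu$ by $\sigma$, so that $z=\sum_iv_ix_i+\nu$ with $v_i=c_iu_i/\sigma$ and standard normal $\nu$. For functions of time, $\langle\cdot,\cdot\rangle_k$ is the inner product over block $k$, and $\|\cdot\|^2=\sum_{k<K}\|\cdot\|_k^2$. Let $X_i^k=x_i(kB)$, and let $X_i$ be the function equal to $X_i^k$ on block $k$. Let $a_i^k$ be the average of $u_i$ over that block.

For $1\le r\le\sigma^2$ and $t$ in block $k$, regress $v(t)\in\mathbb R^n$ on its predecessors:

$$e^r(t)=\min_b\Big\{\frac1n\Big|v(t)-\sum_{s=kB}^{t-1}b_sv(s)\Big|^2+\frac{|b|^2}r\Big\}\le\sigma^{-2}.$$

The minimizer is $\mathcal F_t$-measurable. Use it to define the causal filter $(\Phi^rF)(t)=F(t)-\sum_sb_sF(s)$, and put $w_i^r=\Phi^rv_i$.

*Lemma 2:* For fixed $r$, the following hold in every block.

1. $\|\Phi^rF\|_k^2\le2\|F\|_k^2$ for every $F$.
2. $\sum_{i,j}\langle w_i^r,w_j^r\rangle_k^2\le Cn^2h/r$.
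3. $\frac1n\sum_i\big(\|w_i^r\|_k^2-\kappa hc_i^2a_i^k(1-a_i^k)\big)^+\le C\sqrt{h/r}+o(1)$.
4. $\mathbb E\|\nu-\Phi^r\nu\|_k^2\le Crh$.
5. $\frac1n|w^r(t)-w^{r'}(t)|^2\le e^r(t)-e^{r'}(t)$ for $r'>r$.

*Proof:* Let $A$ be the $B\times n$ matrix with columns $v_i$, and let $\Gamma=I+(r/n)AA^\top$. Row $t$ of $\Phi=\Phi^r$ minimizes $\phi^\top\Gamma\phi$ among vectors with $\phi_t=1$ that vanish after $t$. Hence $\Phi\Gamma\Phi^\top$ is diagonal, with entries $\varrho_t=1+re^r(t)\le1+r/\sigma^2\le2$. Consequently

$$\Phi^\top\Phi\preceq(1+r/\sigma^2)\,\Gamma^{-1},\tag{2}$$

which gives part 1. The Gram matrix $A^\top\Phi^\top\Phi A$ has norm at most $2n/r$ and trace at most $2nB/\sigma^2$. This gives part 2.

For part 3, write $v_i=\bar v_i\mathbf 1+v_i^\circ$, where $\bar v_i\le1/\sigma$ is the block mean. By convexity,

$$v_i^\top\Gamma^{-1}v_i\le\|v_i^\circ\|_k^2+2\bar v_i\mathbf 1^\top\Gamma^{-1}v_i.$$

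Here $\|v_i^\circ\|_k^2=Bc_i^2a_i^k(1-a_i^k)/\sigma^2$, and

$$\frac1n\sum_i(\mathbf 1^\top\Gamma^{-1}v_i)^2=\frac1r\mathbf 1^\top\Gamma^{-1}(\Gamma-I)\Gamma^{-1}\mathbf 1\le\frac Br.$$

Now use (2) and Cauchy–Schwarz.

For part 4, let $\eta=\nu-\Phi\nu$. Pathwise,

$$\sum_t(\nu(t)-\eta(t))^2/\varrho_t=\nu^\top\Gamma^{-1}\nu\le\|\nu\|_k^2.$$

Both $\eta(t)$ and $\varrho_t$ are determined before $\nu(t)$ is drawn. Thus $\mathbb E\sum_t(1+\eta(t)^2)/\varrho_t\le B$, and $\mathbb E\|\eta\|_k^2\le2rB/\sigma^2$.

Finally, evaluate the quadratic objective for $r'$ at the minimizer for $r$. The result is at most $e^r(t)$, and it exceeds the minimum $e^{r'}(t)$ by at least $|w^r(t)-w^{r'}(t)|^2/n$. ■

We now choose two widely separated scales with nearly equal residuals. Set $r_0=h^{-2}$ and $r_{j+1}=r_j^2/h^5$. The quantity $\mathbb E\sum_{t<KB}e^r(t)$ lies in $[0,C]$ and is nonincreasing in $r$. By part 5, there is $j\le1/h$ such that $r=r_j$ and $r'=r_{j+1}$ satisfy

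$$\frac1n\sum_i\mathbb E\|w_i^r-w_i^{r'}\|^2\le Ch.\tag{3}$$

Both scales are bounded in terms of $h$. Put $w_i=w_i^{r'}$ and

$$\omega_i^k=\|w_i\|_k^2\le4\kappa h,\qquad N_i^k=\langle w_i,\nu\rangle_k,\qquad \ell_i^k=N_i^k+\omega_i^k(X_i^k-\tfrac12).$$

Thus $\ell_i^k$ is the log-likelihood ratio of a private channel with output $w_iX_i+\nu$. Starting from $y_i^0$, define the *virtual belief*

$$y_i^{k+1}=\mathcal P_i^k\big(\mathcal B(y_i^k,\ell_i^k)\big),\tag{4}$$

where $\mathcal P_i^k$ propagates a probability through the transition matrices of the actions taken in block $k$. The manager cannot compute (4). The next lemma shows that, on average, its readings cannot correct it.

*Lemma 3:* Let $k\le K$. Let $\phi_i:[0,1]^{k+1}\to[-1,1]$ be $\mathcal F_{kB}$-measurable random functions that are 1-Lipschitz in the maximum norm. Then

$$\Big|\frac1n\sum_i\mathbb E\big[\phi_i(y_i^0,\dots,y_i^k)\,(X_i^k-y_i^k)\big]\Big|\le C\sqrt h.$$

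*Proof:* Let $g=r/h$ and $p=g/n\le1/2$. Form $G$ by including each load with probability $p$, independently of everything else. Let $\mathcal G$ be generated by $G$, $\mathcal F_{kB}$ and the states of the loads outside $G$ through stage $kB$.

*1) Reducing the reading to the group.* Define

$$\xi_i=\Phi^r(v_ix_i)-w_iX_i=\Phi^r\big(v_i(x_i-X_i)\big)+(w_i^r-w_i^{r'})X_i.$$

Since $\mathbb P(x_i(t)\ne X_i(t))\le Lh$, Lemma 2(1) and (3) give $\sum_i\mathbb E\|\xi_i\|^2\le Chn$. Set

$$\tilde z=\Phi^rz-\sum_{i\notin G}\Big(w_iX_i+\frac{\xi_i}{1-p}\Big).$$

Before stage $kB$ this is $\mathcal G$-measurable. Substitution gives

$$\tilde z=\sum_{i\in G}w_iX_i+\nu+\varepsilon,\qquad \varepsilon=\sum_i\frac{1_{i\in G}-p}{1-p}\,\xi_i-(\nu-\Phi^r\nu).$$

The set $G$ is independent of the whole trajectory. So, however the $\xi_i$ are correlated,

$$\mathbb E\|\varepsilon\|^2\le\frac p{1-p}Chn+Cr\le Chg.\tag{5}$$

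Let $\Omega$ be the sum of $|\langle w_i,w_j\rangle_l|$ over all blocks $l$ and ordered pairs $i\ne j$ in $G$. By Lemma 2(2) and Cauchy–Schwarz,

$$\mathbb E\Omega\le Kp^2n\sqrt{Cn^2h/r'}\le Cg^2/\sqrt{hr'}=Chg.\tag{6}$$

*2) Changing the law.* Let $P$ be the true law through the states at stage $kB$. Define $Q$ by keeping the policy and the transitions, but drawing each $z(t)$ so that $\tilde z(t)-\sum_{i\in G}w_i(t)X_i(t)$ is standard normal given the past and the current states. This is well defined because $\tilde z(t)-z(t)$ is determined before $z(t)$ is drawn. Under $P$ the same variable is conditionally $N(\varepsilon(t),1)$. Hence $D(P\|Q)\le Chg$ by (5).

Put $\hat\ell_i^l=\langle w_i,\tilde z\rangle_l-\omega_i^l/2$. Let $R_i$ be the Markov law of $(X_i^0,\dots,X_i^k)$ under the realized actions, tilted by $\exp\sum_{l<k}\hat\ell_i^lX_i^l$. By Bayes' formula, the $Q$-law of these vectors for $i\in G$, given $\mathcal G$, is proportional to

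$$\prod_{i\in G}R_i\cdot\exp\Big(-\frac12\sum_{l<k}\sum_{i\ne j\in G}\langle w_i,w_j\rangle_lX_i^lX_j^l\Big).$$

It is therefore at most $e^\Omega\prod R_i$. Let $\hat y_i$ solve (4) with $\hat\ell$ in place of $\ell$, so that $\hat y_i^k=R_i(X_i^k=1)$. Lemma 1 and (6) give

$$\mathbb E\sum_{i\in G}\big|\mathbb E[X_i^k\mid\mathcal G]-\hat y_i^k\big|\le Cg\sqrt h.\tag{7}$$

*3) Comparing the filters.* The derivative of a filtered belief with respect to an earlier log-likelihood ratio is a covariance of binary variables. Therefore $\max_{l\le k}|\hat y_i^l-y_i^l|\le\sum_{l<k}|\hat\ell_i^l-\ell_i^l|$. For $i\in G$,

$$\hat\ell_i^l-\ell_i^l=\sum_{j\in G\setminus i}\langle w_i,w_j\rangle_lX_j^l+\langle w_i,\varepsilon\rangle_l.$$

Write $\sum_{i\in G}|\langle w_i,\varepsilon\rangle_l|$ as $\langle\sum_{i\in G}\pm w_i,\varepsilon\rangle_l$ and apply Cauchy–Schwarz over all blocks. This yields

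$$\mathbb E\sum_{i\in G}\max_{l\le k}|\hat y_i^l-y_i^l|\le\mathbb E\Omega+\mathbb E\big[\|\varepsilon\|\sqrt{C|G|+\Omega}\big]\le Cg\sqrt h.\tag{8}$$

The average in the lemma equals $1/g$ times the expected sum of the same terms over $G$. Replace $y$ by $\hat y$ using (8), condition on $\mathcal G$, and apply (7). ■

*Theorem 1:* If $n,\tau\to\infty$ and $\tau/\sigma^2\to\kappa\in(0,\infty)$, then $\limsup J^*\le V(\kappa)$.

*Proof:* Pass to a subsequence and choose policies whose values tend to $\limsup J^*$. Pick a load uniformly at random and drop its index. We show that its virtual belief has a limit of the form (1).

In the filtration containing all past states and noises, $N^k$ and $(N^k)^2-\omega^k$ are martingale differences. Moreover, $N^k$ is conditionally sub-Gaussian with variance proxy $4\kappa h$. Let $q^k=y^k(1-y^k)$. Since $\mathcal P^k(y)=y+hf(y,a^k)+O(h^2)$, Taylor expansion of (4) gives

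$$\begin{aligned}y^{k+1}-y^k={}&hf(y^k,a^k)+q^kN^k+q^k\omega^k(X^k-y^k)\\&+\tfrac12q^k(1-2y^k)\big((N^k)^2-\omega^k\big)+O(|N^k|^3+h^{3/2}).\end{aligned}$$

By Doob's inequality, the partial sums of the second line have expected maximum modulus at most $C\sqrt h$.

Let $M,H,\mathcal A,\mathcal S$ be the partial sums of $q^kN^k$, $q^k\omega^k(X^k-y^k)$, $ha^k$ and $\omega^k$, respectively. Interpolate these and $y$ linearly between the times $kh$. By a diagonal choice, let $T\to\infty$ and $h\to0$ so that all the preceding estimates hold and their total errors vanish.

The processes $H,\mathcal A,\mathcal S$ are uniformly Lipschitz, and $M$ is tight by the fourth-moment criterion. Pass to a weak limit of $(\vartheta,y,M,H,\mathcal A,\mathcal S)$, locally uniformly in time. Put $a=\mathcal A'$ and $d=\mathcal S'/(\kappa c^2)$, using left derivatives.

The budget gives $\mathbb Ea\le\bar m$ almost everywhere. Lemma 2(3), with $r'\ge h^{-2}$, and Jensen's inequality show that the averages $\bar a,\bar d$ over any interval satisfy $\bar d\le\bar a(1-\bar a)$. Thus $d\le a(1-a)$ almost everywhere. Since $f$ is affine in $a$,

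$$y(s)-y^0-\int_0^sf(y,a)=M(s)+H(s).\tag{9}$$

The martingale properties of $M$ and $M^2-\int y^2(1-y)^2\,\mathrm d\mathcal S$ pass to the limit by the fourth-moment bounds. As $H$ is Lipschitz, (9) has quadratic variation $\int y^2(1-y)^2\,\mathrm d\mathcal S$.

We claim that (9) is a martingale in the filtration generated by $(\vartheta,y,\mathcal A,\mathcal S)$. Let $\varphi$ be a bounded Lipschitz function of these up to time $s_1$. Before the limit, for $kh\ge s_1$, the variable $\varphi q^k\omega^k/h$ is a bounded multiple of a test function in Lemma 3 at index $k+1$. Also

$$\mathbb E|(X^{k+1}-y^{k+1})-(X^k-y^k)|\le C\sqrt h.$$

Summing over blocks gives $\mathbb E[\varphi\,(H(s_2)-H(s_1))]\to0$ for $s_2>s_1$. The same holds for $M$, which proves the claim.

A continuous martingale with quadratic variation $\int F^2\,\mathrm ds$, $F\ge0$, equals $\int F\,\mathrm dW$ on an extension of the space [19, Thm. 3.4.2]. Hence the limit is a duty control satisfying (1).

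Finally, before the limit, $J=\sum_khe^{-kh}\mathbb E[ca^kX^{k+1}]+o(1)$. Lemma 3 with test function $ca^k$ replaces $X^{k+1}$ by $y^{k+1}$. Therefore $J\to\mathbb E\int e^{-s}cay\,\mathrm ds\le V(\kappa)$. ■

### C. Policy

We first reduce a duty control with parameter $\kappa'>0$ to finitely many decisions. In the *sampled model*, one load uses $(a^k,d^k)$ during $[kh,(k+1)h)$. Its state moves in continuous time with rates $\lambda(a^k),\mu(a^k)$, and has time average $\bar x^k$ over that step. The observation and the stored belief are

$$Y^k=\sqrt{\omega^k}\,\bar x^k+N(0,1),\qquad \omega^k=\kappa'hc^2d^k,$$

$$y^{k+1}=\mathcal P_{a^k}\big(\mathcal B(y^k,\sqrt{\omega^k}\,Y^k-\omega^k/2)\big),\tag{10}$$

where $\mathcal P_a$ is the time-$h$ flow of $\dot y=f(y,a)$. A *rule* draws $(a^k,d^k)$ from a law depending on $(k,\vartheta,y^k)$.

*Lemma 4:* For each $\epsilon>0$ there are $\delta,h>0$, an integer $K$ and a rule such that, for $k<K$,

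$$\delta\le a^k\le1-\delta,\qquad 0\le d^k\le(1-\delta)a^k(1-a^k),\qquad \mathbb Ea^k\le\bar m-\delta,$$

and $\sum_{k<K}he^{-kh}\mathbb E[ca^k\bar x^k]\ge V(\kappa')-\epsilon$.

*Proof:* Take a nearly optimal duty control and a large $T$, and let $K=\lceil T/h\rceil$. Replace $(a,d)$ by

$$\big((1-\eta)a+\eta\bar m/2,\ (1-\eta)^2d\big).$$

Let $(a^k,d^k)$ be the average of this pair over the preceding step, with $(a^0,d^0)=(\bar m/2,0)$. By concavity of $a(1-a)$, the constraints hold with $2\delta=\eta\bar m/2$ in place of $\delta$. As $\eta,h\to0$, the new $a$ and $\sqrt d$ converge to the old ones in mean square on $[0,T]$.

Let $\xi^k$ be the normalized increment of $W$ over step $k$. Drive (10) by the increasing transform $Y^k$ of $\xi^k$ that has conditional law

$$(1-y^k)N(0,1)+y^kN(\sqrt{\omega^k},1).$$

Then $0\le Y^k-\xi^k\le\sqrt{\omega^k}$. The Bayes increment has conditional mean zero and equals $\sqrt{\omega^k}y^k(1-y^k)\xi^k+O(h+h|\xi^k|^2)$. So (10) is an Euler scheme for (1), up to errors whose partial sums are $O(\sqrt h)$ in $L^2$. Gronwall's inequality gives $\max_k\mathbb E|y^k-y(kh)|^2\to0$. Hence $\sum_khe^{-kh}\mathbb E[ca^ky^k]$ converges to the original reward on $[0,T]$.

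Define the rule as the conditional law of $(a^k,d^k)$ given $(\vartheta,y^k)$. Consider the variant of the sampled model in which $Y^k$ uses $x(kh)$ instead of $\bar x^k$. There $y^k$ is the exact posterior, so by induction $(\vartheta,y^k,a^k,d^k)$ has the law just constructed.

Couple this variant with the sampled model. A first disagreement in a step requires a jump, which has probability $O(h)$. Given a jump, the observation laws are $O(\sqrt h)$ apart in total variation. The models therefore agree throughout with probability $1-O(\sqrt h)$. Choose $T$, then $\eta$, then $h$. ■

Return to the original units for $z$. Put $\varsigma^2=\sigma^2+n/16$, $\kappa'=\lim\tau/\varsigma^2$, $B=\lfloor h\tau\rfloor$ and $l_0=\lceil\sqrt\sigma\rceil$. In each of $K$ blocks of $B$ stages, the *dither policy* does the following.

1) For each load, draw $(a_i,d_i)$ from the rule, using the stored belief.

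2) At every stage, dispatch each load $i$ independently with probability $a_i$.

3) Let $\hat z(t)$ be the mean of the previous $l_0$ readings, and form

$$R(t)=z(t)-\hat z(t)-\tfrac12\sum_jc_j(u_j(t)-a_j)+\nu'(t).$$

Here $\nu'$ is artificial Gaussian white noise of variance $n/16-\frac14\sum_jc_j^2a_j(1-a_j)$. Set $R=0$ during the first $l_0$ stages of the block.

4) At the end of the block, compute

$$U_i=\frac1{\varsigma\sqrt B}\sum_t(u_i(t)-a_i)R(t),\qquad Y_i=\frac{\sqrt{d_i}\,U_i}{a_i(1-a_i)}+\frac{\sqrt{\omega_i}}2+N_i',$$

where the $N_i'$ are independent centered normals of variance $1-d_i/(a_i(1-a_i))$. Update each belief by (10).

Dispatch ends after $K$ blocks, or as soon as step 2 calls for more than $m$ loads. Given the rule, which does not depend on $n$, the work per stage is $O(n)$.

*Theorem 2:* Suppose that $n,\tau\to\infty$, $\log\tau=o(n)$, $\tau/\sigma^2\to\kappa\in(0,\infty)$ and $n/\sigma^2\to\zeta<\infty$. Then

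$$V\Big(\frac\kappa{1+\zeta/16}\Big)\le\liminf J^*\le\limsup J^*\le V(\kappa),$$

and dither policies approach the lower bound. In particular, $J^*\to V(\kappa)$ when $\zeta=0$.

*Proof:* The upper bound is Theorem 1. Note that $\kappa'=\kappa/(1+\zeta/16)$. Take the rule from Lemma 4, and first run the policy without the budget check. Condition on the full history at the start of a block, including the draws in step 1.

With $S(t)=\sum_jc_ja_jx_j(t)$, after the first $l_0$ stages we have

$$R=\sum_jc_j(u_j-a_j)(x_j-\tfrac12)+\nu+\nu'+(S-\hat z).\tag{11}$$

Because $(x_j-\frac12)^2=\frac14$, the first three terms together form a martingale difference with conditional variance exactly $\varsigma^2$ and fourth moment $O(\varsigma^4)$. Since $n/\tau$ is bounded,

$$\mathbb E(S-\hat z)^2=O\big(\varsigma^2/l_0+(1+nl_0/\tau)^2\big)=o(\varsigma^2).$$

Let $R^0$ be (11) with every contribution of loads 1 and 2 deleted. It is conditionally independent of these loads, and $R-R^0$ is bounded. The estimates above give, in probability,

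$$\frac1{B\varsigma^2}\sum_tR^0(t)^2\to1,\qquad \frac{\max_tR^0(t)^2}{B\varsigma^2}\to0.\tag{12}$$

The deleted part is $\sum_{j\le2}c_j(u_j-a_j)(x_j-\frac12)$ plus a bounded term determined before $u(t)$ is drawn. For $i=1,2$, its contribution to $U_i$ is therefore

$$\sqrt{\kappa'h}\,c_ia_i(1-a_i)(\bar x_i-\tfrac12)+o_{L^2}(1),$$

where $\bar x_i$ is the block average of $x_i$.

To treat $R^0$, generate each of the two loads by marking stages with probability $L/\tau$ and allowing transitions only at marked stages. Condition on $R^0$, the marks, and both loads' actions and transitions at all marked stages. Their state paths are now fixed, while their remaining actions are independent Bernoulli variables. The number of marks is bounded in probability. By (12) and Lindeberg's theorem, the contributions of $R^0$ to $U_1,U_2$ are asymptotically independent $N(0,a_i(1-a_i))$ variables, independent of the paths. The paths themselves converge to independent chains with rates $\lambda_i(a_i),\mu_i(a_i)$.

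Thus the two observations $Y_i$ and the two final states converge in law to those of two independent sampled models. Since $\operatorname{Var}N_i'\ge\delta$, Gaussian smoothing makes this convergence hold in total variation. The argument applies along any sequence of histories on which the two loads' parameters and initial states converge. By compactness it is uniform over histories.

Iterating over the $K$ blocks shows that loads 1 and 2 are asymptotically independent copies of the sampled model. The expected reward converges to that in Lemma 4. By exchangeability and Chebyshev's inequality, $n^{-1}\sum_ia_i^k\le\bar m-\delta/2$ for all $k<K$ with probability tending to one. Hoeffding's inequality then bounds the probability of any budget violation by

$$o(1)+KBe^{-\delta^2n/2}=o(1).$$

Restoring the budget check therefore costs $o(1)$. Let $\epsilon\to0$. ■

## IV. VALUE OF THE METER

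### A. Threshold

We now allow any $\sigma\ge1$, and define

$$\Lambda=\frac\tau n\log\Big(1+\frac n{\sigma^2}\Big).$$

Let $\bar y_i(t)$ be the prior propagated through the realized actions, with no Bayes updates. Let $G$ contain each load independently with probability $1/2$, independently of the system. Then

$$z(t)-2\sum_{i\notin G}c_iu_ix_i=\xi(t)+\nu(t),\qquad \xi(t)=\sum_i(2\cdot1_{i\in G}-1)c_iu_ix_i,\tag{13}$$

and $\mathbb E\xi(t)^2\le n$.

*Lemma 5:* Let $P$ be the true law through the states at stage $t$. Let $Q$ keep the policy and transitions, but draw the left side of (13), for stages before $t$, in advance and independently of everything else. Then

$$\frac1n\mathbb E\sum_ic_iu_i(t)\big(x_i(t)-\bar y_i(t)\big)\le\sqrt{D(P\|Q)/n}.$$

Moreover, replacing $x$ by $\bar y$ in $J$ gives at most $J^{\rm blind}$.

*Proof:* Under $Q$, given $G$, $\mathcal F_t$ and the states outside $G$, the variables $x_i(t)$ for $i\in G$ are independent with means $\bar y_i(t)$. Under $P$, the expected sum over all loads is twice the expected sum over $G$. Apply Lemma 1 with $\Omega=0$.

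For the second claim, a blind manager can simulate a copy of the system with the same types and use the resulting actions. ■

*Lemma 6:* Fix $\epsilon>0$ and let $n,\Lambda\to\infty$. From any starting state, $O(\tau/\Lambda)$ feasible stages suffice to estimate the states with expected error fraction at most $\epsilon+o(1)$.

*Proof:* Let $r=\lceil r_*+\sqrt n/\sigma\rceil$, where $r_*$ is a large constant depending on $\epsilon,c_0,\bar m$. Split the loads into $r$ nearly equal batches, each of size at most $m$. For a batch of size $b$, set

$$k=\lceil32b/\log r+256\sigma^2\sqrt r\,\rceil,\qquad \theta^2=b/\sqrt r.$$

Then $b\to\infty$, and $\theta\ge1$ for large $n$.

Repeat the following $k$ times. Give the batch fresh random signs, dispatch its positive loads, dispatch its negative loads, and subtract the two readings. The total time for all batches is $O(n/\log r+\sigma^2r^{3/2})$. This is $O(\tau/\Lambda)$, because $r=O(1)$ if $\sigma^2\ge n$, and $r\asymp\sqrt n/\sigma$ otherwise.

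The differences equal $Ax+e+\nu''$. Here $A_{ji}=\pm c_i$, the vector $x$ is the batch's state when its turn begins, and $\nu''\sim N(0,2\sigma^2I)$ is independent of $A$. The term $e$ comes from state changes. Each row's signs are independent of earlier changes, so

$$\mathbb Ee_j^2=O\big(bk/\tau+b/\tau+b^2/\tau^2\big)=o(\theta^2),$$

using $k/\tau=O(1/(r\Lambda))$ and $b/\tau=O(1/\Lambda)$.

A randomly signed sum of $N$ numbers of modulus at least $c_0$ lies in a given half-open interval of length $2c_0$ with probability at most $N^{-1/2}$ [20]. Let $\Delta\in\{-1,0,1\}^b$ have at least $\epsilon b$ nonzero entries. For large $r_*$,

$$\mathbb P(|(A\Delta)_j|\le\theta)\le\frac{2r^{-1/4}}{c_0\sqrt\epsilon}\le\frac{r^{-1/8}}4.$$

The probability that this happens in at least half the rows is at most $r^{-k/16}\le e^{-2b}$. By a union bound over $3^b$ vectors, with probability tending to one every such $\Delta$ satisfies

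$$|A\Delta|\ge\theta\sqrt{k/2}\ge\sigma\sqrt{128b}.$$

A second union bound gives $\langle A\Delta,\nu''\rangle\le\sigma\sqrt{8b}\,|A\Delta|$ for all $\Delta\in\{-1,0,1\}^b$, with probability tending to one.

On these events, the least-squares estimate $\hat x\in\{0,1\}^b$ satisfies

$$|A(\hat x-x)|\le\sigma\sqrt{32b}+2|e|\le(\tfrac12+o_{\mathbb P}(1))\,\theta\sqrt{k/2}.$$

So with probability tending to one it has fewer than $\epsilon b$ errors. The expected fraction of loads that change during the whole procedure is $O(1/\Lambda)$. ■

*Theorem 3:* For every $n$, and for arbitrary transition probabilities,

$$J^*\le J^{\rm blind}+\sqrt{\Lambda/2}.$$

Under the assumptions of Section II, if $n,\Lambda\to\infty$, then $J^{\rm full}-J^*\to0$.

*Proof:* In Lemma 5, draw independent $N(0,\sigma^2+n)$ variables. Since $\mathbb E\xi^2\le n$, the chain rule gives $D(P\|Q)\le\frac t2\log(1+n/\sigma^2)$. Average over $t$ with weights $\alpha^t/\tau$, under which $t$ has mean $\tau-1$. Jensen's inequality gives the first claim.

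For the second, take any full-information policy. Let $p_i(t,x)$ be its probability of dispatching $i$ at stage $t$, given all types and $x_i(t)=x$. In an *ideal system*, dispatch each load independently with probability $p_i(t,x_i(t))$, ignoring the budget. By induction, each pair $(x_i(t),u_i(t))$ keeps its conditional law, so the value is unchanged. Given the types, the number dispatched has mean at most $m$ and variance at most $n/4$.

In the real system, run Lemma 6 every $\lceil\tau/\sqrt\Lambda\rceil$ stages. This takes a vanishing fraction of the time. At all other stages, the latest estimate has expected error fraction at most $\epsilon+o(1)$. At those stages, apply $p_i$ to the estimates and drop any loads in excess of $m$.

Couple the two systems with common random numbers. Let $\Delta_x(t)$ and $\Delta_u(t)$ be the expected fractions of differing states and actions. Then

$$\Delta_x(t+1)\le\Delta_x(t)+L\Delta_u(t)/\tau,$$

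and $\Delta_u\le2(\Delta_x+\epsilon)+o(1)$ outside the estimation periods. Gronwall's inequality up to stage $T\tau$ bounds the loss of value by $C_T\epsilon+e^{-T}+o(1)$. Let $\epsilon\to0$ and then $T\to\infty$. ■

### B. Switching

*Theorem 4:* Let $n\to\infty$ with $\tau/\sigma^2$ and $n/\sigma^2$ bounded. Suppose that, for each fixed $T$, a sequence of policies makes an expected $o(n)$ changes of action per load during the first $T\tau$ stages. Then $J\le J^{\rm blind}+o(1)$.

*Proof:* Fix $T$ and $\epsilon\in(0,1/2)$, and let $\bar N=o(n)$ be this expected number. For $t\le T\tau$, cut the stages before $t$ into at most $\epsilon n+1$ intervals of length at most $B=\lceil T\tau/(\epsilon n)\rceil$.

In Lemma 5, let $Q$ draw white noise of variance $\sigma^2$ plus an independent $N(0,n+\sigma^2/B)$ level on each interval. Under $P$, adjoin as the level the first value of $\xi$ in the interval plus an independent $N(0,\sigma^2/B)$ variable. The chain rule for the enlarged laws gives

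$$D(P\|Q)\le\frac{\epsilon n+1}2\Big(1+\log\Big(1+\frac{nB}{\sigma^2}\Big)\Big)+\frac1{2\sigma^2}\sum_{s<t}\mathbb E\big(\xi(s)-\xi(s_0)\big)^2,$$

where $s_0$ is the start of the interval containing $s$.

Because of the random signs in (13), each expectation is at most the expected number of action or state changes since $s_0$. Each change is counted at most $B-1$ times. The last term is thus at most $T\tau(\bar N+LT)/(2\epsilon\sigma^2)=o(n)$. Hence $D(P\|Q)/n\le O(\epsilon\log(1/\epsilon))+o(1)$, uniformly in $t\le T\tau$. Apply Lemma 5, and let $\epsilon\to0$ and then $T\to\infty$. ■

## V. DISCUSSION

### A. Filtering followed by indices

With a fixed discount factor, as in [1], Theorem 3 shows that one meter improves on blind dispatch by at most $O(\sqrt{\log n/n})$ per load, whatever filter is used.

With long horizons the meter can be valuable, but indices designed for individual metering can waste it. Consider static loads, which lie outside the ordering assumptions of [1], and take $\bar m=0.6$. Two types are equally likely: $(c,y^0)=(0.6,1)$ and $(c,y^0)=(1,\frac12)$. Equating permanent passivity with one trial dispatch gives the individually metered Whittle index

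$$\frac{cy}{1-\alpha+\alpha y}.$$

For $\alpha\ge1/2$, this ranks the uncertain loads first, and with high probability the budget covers all of them.

Now feed the exact posterior marginals to this index. While the uncertain loads are dispatched together, they share one belief, namely the posterior mean of their available fraction. This is a martingale of variance $O(1/n)$, so with high probability it stays near $1/2$ forever. The policy therefore earns $0.31+o(1)$. Blind dispatch earns $0.35+o(1)$, and $J^*\to0.46$ when $\Lambda\to\infty$.

### B. Form of the rule

The following calculation is formal and is not used above. Price the budget at $\theta(s)$, and suppose that the one-load value $\Psi(s,y)$ for (1) is smooth with $\Psi_{yy}>0$. Maximizing its Hamiltonian gives $d=a(1-a)$ and

$$a=\frac12+\frac{cy+\big(f(y,1)-f(y,0)\big)\Psi_y-\theta}{\kappa c^2y^2(1-y)^2\Psi_{yy}},$$

clipped to $[0,1]$. An index policy switches a load fully on once its benefit exceeds the price. This rule replaces that step with a ramp, whose width is the value of information about the load.

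## VI. CONCLUDING REMARKS

For slowly varying loads and $n\ll\sigma^2\asymp\tau\le e^{o(n)}$, demand response from an aggregate meter reduces asymptotically to a one-load control problem. In that problem, information comes from the variance of a load's dispatch, so neither constant use nor constant rest teaches the manager anything about it.

Three questions remain open. When $\Lambda$ is of order one and $\sigma^2=O(n)$, we have bounds but no exact limit. The estimator in Lemma 6 uses exhaustive search, and an efficient replacement would be useful. Finally, Theorem 4 shows that frequent switching is unavoidable with a noisy meter, which makes the optimal value under a limit on equipment cycling a natural next problem.
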